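\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{mdl}{Model}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{g}}
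\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\err}{\operatorname{\mathtt{err}}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Tight Cryptographic Hardness of Clustering\\ Well-Separated Sub-Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to cluster a mixture of $k$ sub-Gaussian
distributions in dimension $d\ge k$. An oracle who knows the centers succeeds
once the squared signal-to-noise ratio $s^2$ is of order $\log k$, whereas the
known polynomial-time methods need $s^2$ to be a power of $k$. We show that,
under the circular Ring-LWE assumption of fully homomorphic encryption, no
polynomial-time algorithm succeeds when $s^2$ is any fixed power of $\log k$,
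or even $(\log k)^{c\log\log k/\log\log\log k}$. If the known attacks on that
problem are essentially optimal, then in this range of $s^2$ clustering
requires time $d^{(\log k)^{1-\delta}}$ for each fixed $\delta>0$, even to
label one percent of the points. A semidefinite program succeeds in time
$d^{O(\log k)}$, so the power of $\log k$ in the exponent is optimal. The lower
bound also holds for spherical Gaussian mixtures with a vanishing fraction of
outliers, although without outliers they can be clustered in polynomial time.
The proof is a reduction that turns a public bootstrapping key into samples
from a mixture whose clusters reveal the secret key.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Sub-Gaussian Mixture Model (SGMM), each of $n$ points in $\R^d$ is drawn
from one of $k$ sub-Gaussian distributions, and the task is to find out which
points share a component. The difficulty is governed by the signal-to-noise
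ratio (SNR) $s$, the smallest distance between two centers divided by the noise
level. An oracle who knows the centers labels almost every point correctly as
soon as $s^2\gtrsim\log k$.

Fei and Chen~\cite{FC} showed that a semidefinite program (SDP) can compete
with such an oracle. Their \emph{hidden integrality} theorem says that, with
enough samples,
\begin{equation}\label{eq:hi}
\text{error(SDP)}\lesssim\text{error(oracle)}\qquad\text{if }s^2\gtrsim k,
\end{equation}
where the oracle faces noise larger by a constant factor. They ended by
pointing to the gap between $k$ and $\log k$, and asked whether it is intrinsic
to the SDP approach. Behind this lies a broader question: can \emph{any}
efficient method compete with the oracle at an SNR close to the statistical
limit? Later work has given two kinds of partial answers.
\begin{enumerate}
\item \emph{Algorithms.} For spherical Gaussians, $s^2\ge(\log k)^{1+c}$
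suffices in polynomial time~\cite{LL}. For general SGMM, sum-of-squares methods
need $s^2\ge k^{\gamma}$ to run in polynomial time, and take quasi-polynomial
time at polylogarithmic SNR~\cite{HL18,KSS,DHPT}.
\item \emph{Lower bounds for restricted algorithms.} Statistical query
algorithms cannot substantially improve on the sum-of-squares
trade-off~\cite{DKPZ}.
\end{enumerate}
In this paper we prove a lower bound for all algorithms, by a reduction from a
central problem of lattice cryptography.

\subsection{Our Contributions}

We show that a clustering algorithm for SGMM can be used to recover the secret
key of a fully homomorphic encryption scheme from its public data
(Theorem~\ref{thm:main}). The reduction is unconditional. If the scheme is
about as secure as the known attacks suggest, it determines the worst-case
complexity of clustering over $k\le d$: for every fixed $A>1$,
\begin{equation}\label{eq:informal}
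\text{time needed at }s^2=(\log k)^A\quad=\quad d^{(\log k)^{1\pm o(1)}}.
\end{equation}
The lower bound (Corollary~\ref{cor:hard}) continues to hold at an SNR above
every power of $\log k$. It allows the algorithm as many samples as it has time
to read. The upper bound (Theorem~\ref{thm:upper}) follows from known tools,
and we include a short proof to show that the lower bound is tight.

\subsubsection{Consequences}

On our instances the oracle makes no mistake, while an efficient algorithm
misclassifies almost every point. Hence no efficiently solvable relaxation,
however it is rounded, satisfies~(\ref{eq:hi}) at polylogarithmic SNR. The
result also separates SGMM from its spherical Gaussian special case, and shows
that the tractability of the latter is fragile: it is lost when a vanishing
fraction of the points is corrupted (Corollary~\ref{cor:outliers}).

\subsubsection{The ``Local Decryption'' Mechanism}

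Each coordinate of our data points stands for a \emph{guess} of a small part of
the secret key. Coordinates with a wrong guess are fair coins. The $t$
coordinates with a correct guess have biases determined by one short hidden
string, which serves as the cluster label. Thus $s^2$ is roughly $t$ and
$\log k$ is the length of the string. The difficulty is to make $t$ much larger
than $\log k$ without knowing the key. We use two observations.
\begin{itemize}
\item A ring ciphertext splits into many \emph{slots}. Each slot can be
decrypted from a small part of the key, except for an error that comes from the
noise of the ciphertext. This noise is much shorter than the message.
\item The noises of many ciphertexts can therefore be encrypted in a single new
ciphertext. Repeating this along a tree leaves only the noise at the root, which
gives the label. We store each noise in a data structure for polynomial
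evaluation, so that correcting one slot of a child takes only a few slots of its
parent. This keeps the guesses short.
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:setup}
defines the two problems that the reduction connects. The results are stated in
Section~\ref{sec:main} and proved in Sections~\ref{sec:proof}
and~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open. The
Appendix treats outliers.

\section{Related Work}\label{sec:related}

The statistical threshold $s^2\asymp\log k$ for learning Gaussian mixtures from
polynomially many samples is due to Regev and Vijayaraghavan~\cite{RV}. Liu and
Li~\cite{LL} nearly reach it in polynomial time for identity covariances. The
algorithms of~\cite{HL18,KSS} apply to components whose moments have
sum-of-squares certificates, and Diakonikolas, Hopkins, Pensia and
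Tiegel~\cite{DHPT} proved that all sub-Gaussian distributions have them. The
semi-random model studied in~\cite{FC} was introduced in~\cite{AV}.

Closest to our result is the statistical query lower bound of Diakonikolas,
Kane, Pittas and Zarifis~\cite{DKPZ} for Gaussians with unknown bounded
covariance. Carpentier and Verzelen~\cite{CV} prove low-degree lower bounds on
the sample size for Bernoulli mixtures built from BCH codes. Such bounds do not
apply to all algorithms, and~\cite{CV} discusses recent counterexamples to the
conjectures that would extend them.

The published reductions that we know of concern other regimes. Bruna, Regev,
Song and Tang~\cite{BRST} and Gupte, Vafa and Vaikuntanathan~\cite{GVV} derive
hardness of Gaussian mixtures from lattice problems. Their components are thin
parallel pancakes with $s<1$, so they do not meet even the condition
$s^2\gtrsim\log k$. The reductions of Brennan and Bresler~\cite{BB} give
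hardness below a specific polynomial sample size. Hopkins and Li~\cite{HL19}
prove hardness of certifying moment bounds for distributions with only a bounded
number of sub-Gaussian moments.

Our tools come from cryptography and computer algebra. We use
bootstrapping~\cite{Gentry} in the form developed in~\cite{GSW,DM,CGGI},
modulus switching~\cite{BGV}, slots~\cite{SV} and passage to a
subring~\cite{GHPS}. Lemma~\ref{lem:enc} is a combination of standard
techniques. The observation that a learning algorithm can break a homomorphic
scheme appears in~\cite{Brakerski}. Lemma~\ref{lem:ku} is an additive,
approximate version of the data structure of Kedlaya and Umans~\cite{KU}, which
Lin, Mook and Wichs~\cite{LMW} combined with Ring-LWE for private information
retrieval. Gaining length along a tree goes back to~\cite{GGM}.

\section{Models and Assumptions}\label{sec:setup}

\subsection{Notations}

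We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letters
$C,c$ denote positive constants that may change from line to line. The circle
is $\T=\R/\Z$, and $|y|_\T$ is the distance from $y$ to $\Z$. Rounding to a
nearest integer is $\lfloor\cdot\rceil$, applied coefficientwise to
polynomials. Note that $y/p\in\T$ makes sense for $y\in\F_p$, and
$\lfloor py\rceil\in\F_p$ for $y\in\T$. For a polynomial, $\|\cdot\|_\infty$ is
the largest absolute value of a coefficient. An inequality between measures
means that it holds for every event.

\subsection{Sub-Gaussian Mixture Model}

\begin{mdl}[SGMM]\label{mdl:sgmm}
There are $k$ unknown distributions on $\R^d$ with means $\bmu_1,\dots,\bmu_k$.
The labels $\sigma^*_1,\dots,\sigma^*_n$ are independent and uniform on $[k]$.
Given the labels, the points $\bh_i=\bmu_{\sigma^*_i}+\bg_i$ are drawn
independently from the corresponding distributions, and
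$\E e^{\langle\bv,\bg_i\rangle}\le e^{\tau^2\|\bv\|_2^2/2}$ for all
$\bv\in\R^d$. We put $\Delta=\min_{a\ne b}\|\bmu_a-\bmu_b\|_2$ and
$s=\Delta/\tau$.
\end{mdl}

We use independent labels, as is usual for mixtures, whereas~\cite{FC} fixes
every cluster size at exactly $n/k$. In the \emph{semi-random} version of the
model, an adversary who sees everything replaces each $\bg_i$ by
$\alpha_i\bg_i$ with $\alpha_i\in[0,1]$. The error
$\err(\widehat\sigma,\sigma^*)$ of an estimate $\widehat\sigma\in[k]^n$ is the
fraction of misclassified points, minimized over permutations of $[k]$.

\subsection{Circular Ring-LWE}\label{sec:rlwe}

Fix $\eps\in(0,1/10)$. Let $N$ be a power of $4$, let
$q=2^{\lceil N^\eps\rceil}$, and set $\cR=\Z[X]/(X^N+1)$ and $\cR_q=\cR/q\cR$.
A \emph{key} is an element $w\in\cR$ with $\|w\|_\infty\le N$. Add $N$ to each
of its coefficients, and let $\beta_1,\dots,\beta_H$ be the binary digits of the
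results. Thus $H\le N^2$. An \emph{encryption of $M\in\cR_q$ with noise $B$} is
a pair $(a,b)\in\cR_q^2$ such that
\[
b-aw=M+e\qquad\text{for some }e\in\cR\text{ with }\|e\|_\infty\le B .
\]

\begin{mdl}[Circular Ring-LWE]\label{mdl:rlwe}
The task is to find the key $w$, given
\begin{itemize}
\item the \emph{bootstrapping key}: encryptions with noise $N$ of $2^j\beta_i$
and of $-2^j\beta_iw$, for all $i\in[H]$ and $0\le j<\log_2q$;
\item on request, independent \emph{fresh samples} $(a,aw+e)$, where $a$ is
uniform on $\cR_q$ and $e$ is drawn independently from a fixed distribution on
$\{\|e\|_\infty\le N\}$.
\end{itemize}
\end{mdl}

Without the first item this is the Ring-LWE problem~\cite{LPR}. The first item
is an encryption of the key under itself in the style of~\cite{GSW}. It is a
single-key form of what the schemes~\cite{DM,CGGI} publish. The assumption that
such data does not help an attacker is called \emph{circular security};
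see~\cite{MV} for a systematic account.

\begin{asm}\label{asm}
Let the coefficients of the key and of all noises be independent rounded
$\mathcal N(0,N)$ variables conditioned on $[-N,N]$, and let all first
components $a$ be independent and uniform. For each $\eps\in(0,1/10)$, no
randomized algorithm with running time $\exp(N^{1-2\eps})$ finds $w$ in
Model~\ref{mdl:rlwe} with probability at least $1/3$ for all large $N$.
\end{asm}

The known attacks use lattice reduction and take time
$\exp(N^{1-\eps+o(1)})$; see~\cite{APS}. We assume only that the key is hard to
\emph{find}. The Gaussian law plays no role in our proofs.

\section{Main Results}\label{sec:main}

\subsection{From Key Recovery to Clustering}

\begin{thm}[Clustering reveals the key]\label{thm:main}
There is a universal constant $C$, and for each $\eps\in(0,1/10)$ a constant
$c>0$, such that the following holds for all large $N$. Let
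$d=2^{\lceil N^{1/2+\eps}\rceil}$. There is an integer $k$ with
$\sqrt N\le\log k\le C\sqrt N\log^2N$ that has the following property.

Let $k^2\le n\le2^N$ and $k^{-1/2}\le\alpha\le1$. Suppose that an algorithm
runs in time $T$ and achieves $\err(\widehat\sigma,\sigma^*)\le1-\alpha$ with
probability at least $1/2$ on every instance of Model~\ref{mdl:sgmm} that is
supported on $\{\pm1\}^d$ and has
\[
\tau\le C,\qquad\Delta^2\ge\exp\left(\frac{c\log^2N}{\log\log N}\right).
\]
Then, for every key and every bootstrapping key in Model~\ref{mdl:rlwe}, the key
can be found with probability at least $1/3$ in time
$T+n\,d^{C\log(2/\alpha)}$.
\end{thm}

The proof is in Section~\ref{sec:proof}. To express the result in terms of $k$,
define
\[
\Phi_c(k)=(\log k)^{c\log\log k/\log\log\log k},
\]
which eventually exceeds every fixed power of $\log k$. In the corollaries, an
algorithm may choose any sample size $n\ge k^2$ that it has time to read. Some
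lower bound on $n$ is needed, because for $n\ll k$ it is accurate to put each
point in a cluster of its own.

\begin{cor}[Quasi-polynomial lower bound]\label{cor:hard}
Under Assumption~\ref{asm}, for every $\delta\in(0,1)$ there is $c>0$ such that
no algorithm with running time $d^{(\log k)^{1-\delta}}$ achieves
\[
\err(\widehat\sigma,\sigma^*)\le1-\exp\big(-(\log k)^{1-\delta}\big)
\]
with probability at least $1/2$ on all instances of Model~\ref{mdl:sgmm} with
$k$ large, $d\ge k$ and $s^2\ge\Phi_c(k)$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=\delta/10$ and
$\alpha=\exp(-(\log k)^{1-\delta})$. Since $\log\log k=(\frac12+o(1))\log N$,
its instances have $s^2\ge\Phi_c(k)$ for a suitable $c$, and they have $d\ge k$.
The logarithm of the time to find the key is
\[
O\big((\log k)^{1-\delta}\log d\big)\le N^{(1-\delta)/2+1/2+\eps+o(1)}
=N^{1-4\eps+o(1)},
\]
which contradicts Assumption~\ref{asm}.
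\end{proof}

A much weaker assumption excludes polynomial time. If $T=d^{O(1)}$ and $\alpha$
is constant, Theorem~\ref{thm:main} finds the key in time
$\exp(O(N^{1/2+\eps}))$. It is therefore enough that key recovery needs time
$\exp(N^{1/2+2\eps})$ for a single value of $\eps$.

\subsubsection{Consequences}

\textbf{Hidden integrality.} The instances of Theorem~\ref{thm:main} have
$s^2\gg\log(nk)$. By a union bound, assigning each point to the nearest true
center makes no error with high probability, even if the noise is multiplied by
a constant. So the Oracle Integer Program of~\cite{FC} is exact on them, and no
algorithm covered by Corollary~\ref{cor:hard} can have its error bounded by that
of the oracle.

\textbf{Center estimation.} Given estimates within $\Delta/10$ of all centers,
the nearest-center rule misclassifies a new point with probability at most
$ke^{-cs^2}$. Estimating the centers to this accuracy is therefore hard as well.

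\subsection{A Matching Semidefinite Program}

Let $m$ be the least even integer above $C_1\log k$, for a large constant $C_1$,
and let $\eta=10^{-3}/k$. Consider the program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\bY,\rho}\quad&\rho\\
\text{s.t.}\quad&\bY\in[0,1]^{n\times n},\qquad
\bY\mathbf 1=(1-\eta)\tfrac nk\mathbf 1,\\
&\rho\|\bv\|_2^m-\textstyle\sum_{i,j}Y_{ij}\langle\bv,\bh_i-\bh_j\rangle^m
\ \text{ is a sum of squares of polynomials in }\bv .
\end{aligned}
\end{equation}
This is an SDP of size polynomial in $n$ and $d^m$.

\begin{thm}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that the following holds under
Model~\ref{mdl:sgmm} and its semi-random version. If $d\ge k\ge2$,
$s^2\ge C\log k$ and $n\ge d^{C\log k}$, then with probability at least $0.9$ a
solution of~(\ref{eq:sdp}) can be rounded in polynomial time to labels with
$\err(\widehat\sigma,\sigma^*)\le1/k$.
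\end{thm}

The proof, in Section~\ref{sec:upper}, combines~\cite{DHPT} with the idea of
constraining differences of pairs from~\cite{DKKPP}, and we claim no novelty for
it. Theorem~\ref{thm:upper} and Corollary~\ref{cor:hard} together
give~(\ref{eq:informal}), for both the random and the semi-random model.

\subsection{Spherical Gaussian Mixtures with Outliers}

Fei and Chen also asked about robustness to outliers and misspecification. At
polylogarithmic SNR, this kind of robustness is incompatible with efficiency
even for spherical Gaussians.

\begin{cor}[Outliers]\label{cor:outliers}
Corollary~\ref{cor:hard} remains true, with a smaller $c$, for algorithms that
are required to succeed only on uniform mixtures of the following kind: the
$a$-th component is within total variation distance $1/\Phi_c(k)$ of
$\mathcal N(\bmu_a,\boldsymbol I)$, and $\|\bmu_a-\bmu_b\|_2^2\ge\Phi_c(k)$ for
$a\ne b$.
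\end{cor}

The proof is in Appendix~\ref{app}. A sample from such a mixture is a sample
from a spherical Gaussian mixture in which each point is replaced with
probability at most $1/\Phi_c(k)$. Without the replacements, the algorithm
of~\cite{LL} clusters it in polynomial time.

\subsection{Comparison with Existing Results}

Table~\ref{tab} summarizes the picture when samples are plentiful. The bound
of~\cite{DKPZ} reaches a larger SNR than ours and is unconditional, but it
applies to one class of algorithms. The bounds of~\cite{BRST,GVV} apply to all
algorithms, but to mixtures whose centers are not separated. Ours applies to all
algorithms, holds far above the statistical threshold, and has the optimal power
of $\log k$ in the exponent.

\begin{table}[H]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Components & SNR & Result\\
\hline\hline
\cite{FC} & sub-Gaussian & $s^2\gtrsim k$ & polynomial time\\
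\hline
\cite{HL18,KSS,DHPT} & sub-Gaussian & $s^2\ge k^\gamma$ & polynomial time\\
\hline
\cite{LL} & spherical Gaussian & $s^2\ge(\log k)^{1+c}$ & polynomial time\\
\hline
\cite{DKPZ} & Gaussian & $s^2=k^\gamma$ & $d^{\Omega(1/\gamma)}$, statistical queries\\
\hline
\cite{BRST,GVV} & Gaussian & $s<1$ & superpolynomial, all algorithms\\
\hline
This paper & sub-Gaussian & $s^2=\Phi_c(k)$ & $d^{(\log k)^{1-\delta}}$, all algorithms\\
\hline
\end{tabular}
\caption{Algorithms (first three rows) and lower bounds. The last two rows rest
on lattice assumptions.}\label{tab}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout, $\eps$ is fixed and $N$ is large. We put
\[
\nu=\sqrt N,\qquad P=\lceil\exp(\log^2N)\rceil .
\]
Thus $N=P^{o(1)}$ and $P=d^{o(1)}$. The proof has three steps.
\begin{itemize}
\item \textbf{Step 1:} Encrypt any function of the key in a form that can be
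decrypted slot by slot.
\item \textbf{Step 2:} Arrange such ciphertexts in a tree, and turn the tree
into one sample from an SGMM.
\item \textbf{Step 3:} Read the key off an approximate clustering.
\end{itemize}

\subsection*{Step 1: slots and ciphertexts}

Linnik's theorem~\cite{Linnik} states that for $m\ge2$ the least prime congruent
to $1$ modulo $m$ is at most $m^C$. Apply it with $m=2\nu\ell$ for each prime
$\ell\in[P^2,2P^2]$. Each resulting prime $p$ lies in $[P^2,P^{C_0}]$ for a
universal $C_0$. It arises from at most $C_0$ values of $\ell$, since these
divide $p-1$. By exhaustive search we can therefore find
$\lceil N^{\eps/2}\rceil+1$ distinct primes in $[P^2,P^{C_0}]$, all congruent to
$1$ modulo $2\nu$. Let $Q$ be their product, so that $Q\le q$. Call one of them
$p_0$, and set
\[
k=p_0^{\nu}.
\]

Let $U=X^\nu$ and let $\cS=\Z[U]/(U^\nu+1)$, a subring of $\cR$. Write
$\cS_Q=\cS/Q\cS$, and define $\cS_{p_0}$ likewise. The key has a unique
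expansion $w=\sum_{i<\nu}X^iw_i$ with $w_i\in\cS$, and we put
$\bw=(w_0,\dots,w_{\nu-1})$.

A \emph{slot} is a pair $x=(p_x,\zeta_x)$, where $p_x$ is a prime factor of $Q$
and $\zeta_x\in\F_{p_x}$ satisfies $\zeta_x^\nu=-1$. Each prime has $\nu$ slots.
The slots of $p_0$ are \emph{reserved}. The others, at least $\nu N^{\eps/2}$ in
number, are \emph{working} slots. For $f$ in $\cS$ or $\cS_Q$, let
$f[x]=f(\zeta_x)\in\F_{p_x}$. By the Chinese remainder theorem,
$f\mapsto(f[x])_x$ is a ring isomorphism from $\cS_Q$ onto $\prod_x\F_{p_x}$. In
the same way the reserved slots identify $\cS_{p_0}$ with $\F_{p_0}^\nu$. We use
$\cS_{p_0}$ as the set of $k$ labels.

The \emph{view} of the key at $x$ is $\bw[x]=(w_i[x])_{i<\nu}\in\F_{p_x}^\nu$.
It has only $O(\nu\log^2N)$ bits. The views at the reserved slots determine $w$
modulo $p_0$, and hence $w$ itself.

\begin{lem}\label{lem:enc}
Given a Boolean circuit that maps keys to $\cS_Q$, with value $M$ at the true
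key, one can use the bootstrapping key and one fresh sample to compute
$(\ba,b)\in\cS_Q^\nu\times\cS_Q$ such that
\begin{equation}\label{eq:ct}
b=\langle\ba,\bw\rangle+M+e,\qquad e\in\cS,\quad\|e\|_\infty\le2P .
\end{equation}
The time is polynomial in $N$ and the size of the circuit. Moreover, there is a
probability measure $\Lambda$ on pairs $(\ba,e)$ with $\|e\|_\infty\le2P$, not
depending on the circuit, such that the law of $(\ba,e)$ is at most
$(1+N^8/P)^\nu\Lambda$.
\end{lem}

We prove the lemma in Section~\ref{sec:enc}. For a ciphertext $(\ba,b)$, a slot
$x$ and any $\omega\in\F_{p_x}^\nu$, we can compute
$\dec(x,\omega)=b[x]-\langle\ba[x],\omega\rangle\in\F_{p_x}$. By~(\ref{eq:ct}),
\begin{equation}\label{eq:dec}
\dec(x,\bw[x])=M[x]+e[x].
\end{equation}
So one view decrypts one slot, up to the term $e[x]$.

\subsection*{Step 2: from ciphertexts to a mixture}

The next lemma, proved in Section~\ref{sec:ku}, gives a short table from which
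every $e[x]$ can be approximated by adding a few entries.

\begin{lem}\label{lem:ku}
There are an integer $Z$ with $\log N\le Z\le(\log N)^{C/\eps}$, a family $\cC$
of at most $\nu N^{\eps/8+o(1)}$ maps $\phi:\cS\to\T$, and for each slot $x$ a
subfamily $\cC(x)$ of at most $Z$ maps, such that
\[
\Big|\frac{e[x]}{p_x}-\sum_{\phi\in\cC(x)}\phi(e)\Big|_\T\le\frac1P
\qquad\text{whenever }\|e\|_\infty\le2P .
\]
All of these can be computed in time polynomial in $N$.
\end{lem}

\paragraph{The tree.}
Let $A$ be the least power of two with $A\ge N^{\eps/4}$, and let
$L=\lfloor\eps\log N/(2\log Z)\rfloor$. Take the complete $A$-ary tree of depth
$L$. It has $t=A^L$ leaves and at most $2t$ nodes, and
\begin{equation}\label{eq:t}
Z^L\le N^{\eps/2},\qquad
\exp\left(\frac{c\log^2N}{\log\log N}\right)\le t\le P^{o(1)}
\end{equation}
with $c=c(\eps)>0$. Since $A|\cC|\le\nu N^{\eps/2}$, we can fix an injection
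$\iota$ from $[A]\times\cC$ into the working slots. We also fix a working slot
$x_\star$. As $t$ and $\nu$ are powers of two, we can split the leaves into
$\nu$ \emph{blocks} of size $t/\nu$, one for each reserved slot. Let $x(j)$ be
the reserved slot of leaf $j$.

For a leaf $j$, let $v_0=j,v_1,\dots,v_L$ be its path to the root, where
$v_{h-1}$ is the $r_h$-th child of $v_h$. Define multisets of slots by
\[
\cX_{j,0}=\{x_\star\},\qquad
\cX_{j,h}=\{\iota(r_h,\phi):x\in\cX_{j,h-1},\ \phi\in\cC(x)\}.
\]
Sums over these multisets count multiplicities, and $|\cX_{j,h}|\le Z^h$. Define
an additive map $\Gamma_j:\cS\to\T$ by
\[
\Gamma_j(f)=(-1)^{L+1}\sum_{x\in\cX_{j,L}}f[x]/p_x .
\]
Round its values on the basis $1,U,\dots,U^{\nu-1}$ to nearest multiples of
$1/p_0$. This gives an additive map $\overline\Gamma_j$ that is well defined on
$\cS_{p_0}$. Since $p_0\ge P^2$,
\begin{equation}\label{eq:gamma}
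|\Gamma_j(e)-\overline\Gamma_j(e)|_\T\le\nu/P\qquad
\text{whenever }\|e\|_\infty\le2P .
\end{equation}

\paragraph{The coordinates.}
A \emph{guess} for leaf $j$ is a tuple $\omega=(\omega_x)$ with one vector
$\omega_x\in\F_{p_x}^\nu$ for each distinct slot $x$ in
$\{x(j)\}\cup\cX_{j,0}\cup\dots\cup\cX_{j,L}$. The \emph{correct} guess
$\omega_j^*$ has $\omega_x=\bw[x]$ for all these slots. The number of pairs
$(j,\omega)$ is at most
\[
t\,P^{C_0\nu(2Z^L+1)}\le\exp\big(O(N^{1/2+\eps/2}\log^2N)\big)\le d .
\]
These pairs index the coordinates of our data, and we add dummy coordinates to
reach dimension $d$. The $t$ coordinates $(j,\omega_j^*)$ are called
\emph{planted}. The reduction does not know which they are.

\paragraph{The sampler.}
Let $\mathbb G\subset\T$ consist of the multiples of $1/(2P)$. Let
$\psi(y)=\frac12-2|y|_\T$. This function is $2$-Lipschitz, takes values in
$[-\frac12,\frac12]$, and satisfies $\psi(y+\frac12)=-\psi(y)$. Before drawing
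any sample, we choose independent uniformly random functions
$E_j:\F_{p_0}\to\mathbb G$, one for each leaf. Each data point is then produced
by an independent run of Algorithm~\ref{alg}.

\begin{algorithm}[H]
\caption{Generating one data point}\label{alg}
\begin{enumerate}
\item Draw $z\in\cS_{p_0}$ and all $R_j(\omega)\in\mathbb G$ independently and
uniformly.
\item Visit the nodes from the leaves to the root. At node $v$, apply
Lemma~\ref{lem:enc} to obtain a ciphertext $(\ba_v,b_v)$ with noise $e_v$ and
the following message $M_v$, which is zero in all slots not mentioned.
\begin{enumerate}
\item If $v$ is a leaf $j$, then
$M_v[x_\star]=\lfloor p_{x_\star}R_j(\omega_j^*)\rceil$.
\item Otherwise, for $r\in[A]$, $\phi\in\cC$ and $x=\iota(r,\phi)$, let
$M_v[x]=\lfloor p_x\,\phi(e_{v'})\rceil$, where $v'$ is the $r$-th child of $v$.
\end{enumerate}
\item Let $\dec_v$ be the map $\dec$ of the ciphertext at $v$. For each leaf
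$j$, with path $v_0,\dots,v_L$, and each guess $\omega$, compute in $\T$
\begin{align*}
y_j(\omega)={}&R_j(\omega)
-\sum_{h=0}^L(-1)^h\sum_{x\in\cX_{j,h}}\frac{\dec_{v_h}(x,\omega_x)}{p_x}\\
&+\overline\Gamma_j(z)
+E_j\Big(\dec_\rt\big(x(j),\omega_{x(j)}\big)+z[x(j)]\Big).
\end{align*}
\item Draw independent signs, with mean $\psi(y_j(\omega))$ in coordinate
$(j,\omega)$ and mean zero in the dummy coordinates.
\end{enumerate}
Output: the vector $\bh\in\{\pm1\}^d$ of these signs.
\end{algorithm}

The sampler does not know the messages $M_v$, but it can write down circuits
that compute them from the key, which is all that Lemma~\ref{lem:enc} needs. At
a leaf, the circuit computes $\omega_j^*$ from the key and looks it up in $R_j$.
At an inner node, it first computes $M_{v'}$ recursively for each child $v'$. It
then obtains $e_{v'}$ as the representative of
$b_{v'}-\langle\ba_{v'},\bw\rangle-M_{v'}$ with coefficients in $(-Q/2,Q/2]$. So
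one run takes time $d^{O(1)}$.

The \emph{label} of a run is
\[
\sigma=z+e_\rt\bmod p_0\ \in\cS_{p_0}.
\]
Let $\bth_\sigma\in\R^d$ vanish outside the planted coordinates, and let its
entry at $(j,\omega_j^*)$ be
\[
\theta_{\sigma j}=\psi\big(\overline\Gamma_j(\sigma)+E_j(\sigma[x(j)])\big).
\]
Let $\cP_\sigma$ be the product measure on $\{\pm1\}^d$ with mean $\bth_\sigma$.
The next proposition is the heart of the reduction and is proved in
Section~\ref{sec:mix}.

\begin{prop}\label{prop:mix}
Fix the key and the bootstrapping key.
\begin{enumerate}
\item[(a)] For every choice of $(E_j)$, the label is uniform on $\cS_{p_0}$, and
the law of $\bh$ given the label $\sigma$ is at most $(1+1/t)\cP_\sigma$.
\item[(b)] With probability $1-o(1)$ over $(E_j)$, we have
$\|\bth_\sigma-\bth_{\sigma'}\|_2^2\ge t/(12\nu)$ for all $\sigma\ne\sigma'$,
and for every $\sigma$ every block contains at least $t/(3\nu)$ leaves $j$ with
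$|\theta_{\sigma j}|\ge1/4$.
\end{enumerate}
\end{prop}

Fix functions $(E_j)$ as in part~(b). By part~(a) and Hoeffding's inequality,
for every unit vector $\bv$ and every $y>0$,
\[
\mathbb P\big(|\langle\bv,\bh-\bth_\sigma\rangle|\ge y\mid\sigma\big)
\le4e^{-y^2/2}.
\]
Hence $\bmu_\sigma=\E[\bh\mid\sigma]$ is within a universal constant of
$\bth_\sigma$ in Euclidean norm. By the standard equivalences for sub-Gaussian
variables~\cite[Sections~2.5--2.6]{Ver}, the centered vector $\bh-\bmu_\sigma$
satisfies the condition of Model~\ref{mdl:sgmm} with a universal $\tau$.
Therefore $n$ independent runs form an instance of Model~\ref{mdl:sgmm} with
\[
\Delta\ge\sqrt{t/(12\nu)}-O(1).
\]
By~(\ref{eq:t}), this is the separation in Theorem~\ref{thm:main}, after
decreasing $c$.

\subsection*{Step 3: from clusters to the key}

We run the given algorithm on these points. With probability at least $1/2$ it
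returns labels with error at most $1-\alpha$. The following proposition, proved
in Section~\ref{sec:key}, then finishes the reduction.

\begin{prop}\label{prop:key}
Let $(E_j)$ be as in Proposition~\ref{prop:mix}(b). There is a procedure that
takes the $n$ points and labels $\widehat\sigma$, which may depend on the points
in any way, and runs in time $n\,d^{O(\log(2/\alpha))}$. The probability that
$\err(\widehat\sigma,\sigma^*)\le1-\alpha$ and the procedure does not output $w$
is $o(1)$.
\end{prop}

The overall success probability is at least $1/2-o(1)\ge1/3$, and the total time
is as claimed. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:enc}}\label{sec:enc}

The \emph{phase} of a pair $(a,b)\in\cR_q^2$ is $b-aw$. It is $\cR_q$-linear in
the pair.

\emph{Selection by a key bit.} Given a pair $(a,b)$, write
$a=\sum_j2^ja_j$ and $b=\sum_j2^jb_j$, where $a_j,b_j$ have coefficients in
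$\{0,1\}$. Multiply the encryption of $2^j\beta_i$ by $b_j$ and the encryption
of $-2^j\beta_iw$ by $a_j$, and add all the results. The sum has phase
$\beta_i(b-aw)$, up to an error with coefficients at most
$2N^2\log_2q\le N^3$. Given two pairs $c_0,c_1$, apply this to $c_1-c_0$ and add
$c_0$. The result $\mathrm{sel}_i(c_0,c_1)$ has the phase of $c_{\beta_i}$ up to
an error $N^3$.

\emph{Table lookup.} Let $\varphi\in\Z/q\Z$ be the constant coefficient of the
phase of a given pair. It is a known affine function of the coefficients of $w$.
Put $q'=64N^2$, multiply the $N+1$ coefficients of this function by $q'/q$, and
round them. The value $\varphi'\in\Z/q'\Z$ of the new function satisfies
\[
|\varphi'/q'-\varphi/q|_\T\le(N^2+1)/(2q')\le1/64,
\]
and $\varphi'=\gamma_0+\sum_i\gamma_i\beta_i$ with known $\gamma_i\in\Z/q'\Z$.
For any table $F:\Z/q'\Z\to\cR_q$, define pairs $K_i(y)$, $y\in\Z/q'\Z$, by
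\[
K_H(y)=(0,F(y)),\qquad
K_{i-1}(y)=\mathrm{sel}_i\big(K_i(y),K_i(y+\gamma_i)\big).
\]
By induction, $K_0(\gamma_0)$ is an encryption of $F(\varphi')$ with noise
$HN^3\le N^5$.

\emph{Circuits.} Represent a bit $\beta$ by an encryption of $\beta q/4$ with
noise $N^5$. The bootstrapping key contains such representations of the key
bits. For the sum of representations of $\beta$ and $\beta'$, the value
$\varphi'/q'$ is within $1/32$ of $(\beta+\beta')/4$, so it determines
$\beta+\beta'$. One lookup thus gives a representation of
$\mathrm{NAND}(\beta,\beta')$, and we can evaluate any circuit. We compute in
this way the binary digits of the coefficients of $\lfloor qM/Q\rceil$. One more
lookup per digit gives an encryption of the digit times its place value
$2^jU^i$. Adding these yields an encryption of $\lfloor qM/Q\rceil$ with noise
$N^7$.

\emph{Passing to $\cS_Q$.} Add a fresh sample to this encryption. Its first
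component is now uniform on $\cR_q$, whatever the circuit. Multiply both
components by $Q/q$ and round. We obtain $(a',b')$ with
$b'=a'w+M+e'$ modulo $Q$ and $\|e'\|_\infty\le N^7+N+N^2+1\le N^8$. Let
$\pi:\cR\to\cS$ be the $\cS$-linear map that sends $\sum_{i<\nu}X^if_i$ to
$f_0$. Draw $\xi\in\cS$ with independent coefficients uniform on
$\{-P,\dots,P\}$, and output
\[
\ba=\big(\pi(a'X^i)\big)_{i<\nu},\qquad b=\pi(b')+\xi .
\]
Then~(\ref{eq:ct}) holds with $e=\pi(e')+\xi$. The law of $\ba$ does not depend
on the circuit. Given $(\ba,e')$, the noise $e$ is uniform on an integer box with
$2P+1$ points per side, contained in the box $\{\|e\|_\infty\le P+N^8\}$. Let
$\Lambda$ be the product of the law of $\ba$ and the uniform law on the larger
box. The ratio of the sizes of the two boxes is at most $(1+N^8/P)^\nu$, which
proves the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:ku}}\label{sec:ku}

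Put
\[
D=\lceil(\log N)^{12/\eps}\rceil,\qquad m=\lceil\log\nu/\log D\rceil,\qquad
Z=\lceil D\log^3N\rceil .
\]
For $e=\sum_{i<\nu}e_iU^i$, define the integer polynomial
\[
\tilde e(\xi_0,\dots,\xi_{m-1})=\sum_{i<\nu}e_i\,\xi_0^{i_0}\cdots\xi_{m-1}^{i_{m-1}},
\]
where $i_0,\dots,i_{m-1}$ are the base-$D$ digits of $i$. The family $\cC$
consists of the maps
\[
\phi_{\ell,\lambda,\xi}(e)=\lambda\,\tilde e(\xi)/\ell\in\T,\qquad
\ell\le Z\text{ prime},\quad\lambda\in\F_\ell,\quad\xi\in\F_\ell^m .
\]
Since $D^m\le\nu D$, its size is at most
$Z^{m+2}\le Z^2\nu D(2\log^3N)^m=\nu N^{\eps/8+o(1)}$.

Fix a slot $x=(p,\zeta)$, and let $\xi_r\in\{0,\dots,p-1\}$ represent
$\zeta^{D^r}$. Then $\tilde e(\xi)\equiv e[x]\pmod p$. If $\|e\|_\infty\le2P$,
then $|\tilde e(\xi)|\le2\nu P^{1+C_0Dm}$. Let $\Pi$ be the product of the
primes up to $Z$, so that $\Pi\ge2^Z$ by the prime number theorem. Because
$m=o(\log N)$, we have $Dm\log P=o(Z)$, and therefore
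$\Pi\ge P|\tilde e(\xi)|$. By the Chinese remainder theorem, the multiple of
$1/\Pi$ nearest to $1/p$ equals $\sum_{\ell}\lambda_\ell/\ell$ modulo $1$, for
some $\lambda_\ell\in\F_\ell$. Multiplying by the integer $\tilde e(\xi)$ gives
\[
\Big|\frac{e[x]}p-\sum_\ell\phi_{\ell,\lambda_\ell,\,\xi\bmod\ell}(e)\Big|_\T
\le\frac{|\tilde e(\xi)|}{\Pi}\le\frac1P .
\]
The at most $Z$ maps in this sum depend only on $x$, and they form $\cC(x)$.\qed

\subsection{Proof of Proposition~\ref{prop:mix}}\label{sec:mix}

\emph{The planted coordinates.} We first show that whenever all
$\|e_v\|_\infty\le2P$,
\begin{equation}\label{eq:planted}
\big|y_j(\omega_j^*)-\overline\Gamma_j(\sigma)-E_j(\sigma[x(j)])\big|_\T\le N/P
\qquad\text{for every leaf }j .
\end{equation}
Fix $j$, and define elements of $\T$ by
\[
S_h=\sum_{x\in\cX_{j,h}}M_{v_h}[x]/p_x,\qquad
S_h'=\sum_{x\in\cX_{j,h}}e_{v_h}[x]/p_x .
\]
Step 2(a) of the algorithm gives $|S_0-R_j(\omega_j^*)|_\T\le1/P$.
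Lemma~\ref{lem:ku}, step 2(b) and the definition of $\cX_{j,h}$ give
$|S_h-S_{h-1}'|_\T\le2Z^h/P$ for $h\ge1$. By~(\ref{eq:dec}), the double sum in
$y_j(\omega_j^*)$ equals
\[
\sum_{h=0}^L(-1)^h(S_h+S_h')
=S_0+(-1)^LS_L'+\sum_{h=1}^L(-1)^h(S_h-S_{h-1}').
\]
Since $(-1)^LS_L'=-\Gamma_j(e_\rt)$, this is within $(1+4Z^L)/P$ of
$R_j(\omega_j^*)-\Gamma_j(e_\rt)$. Next, $M_\rt$ is zero in the reserved slots.
So by~(\ref{eq:dec}) the argument of $E_j$ is
$e_\rt[x(j)]+z[x(j)]=\sigma[x(j)]$. Finally,
$\overline\Gamma_j(e_\rt)+\overline\Gamma_j(z)=\overline\Gamma_j(\sigma)$.
With~(\ref{eq:gamma}), the total error is at most $(1+4Z^L+\nu)/P\le N/P$, which
proves~(\ref{eq:planted}).

\emph{Part (a).} Let $\Xi=(z,(R_j)_j,(\ba_v,e_v)_v)$. With the key fixed, each
message $M_v$ is a function of the planted entries $R_j(\omega_j^*)$ and of the
noises. By~(\ref{eq:ct}), each $b_v$ is then a function of $\Xi$ that
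\emph{does not involve the other entries of the tables} $R_j$. In particular,
$\Xi$ determines the label and all $y_j(\omega)$.

In the \emph{ideal} law of $\Xi$, the element $z$ and the tables are uniform,
each $(\ba_v,e_v)$ has law $\Lambda$, and all of these are independent. Apply
Lemma~\ref{lem:enc} at each node in turn, conditionally on everything drawn
before. This shows that the true law of $\Xi$ is at most $(1+N^8/P)^{2t\nu}$
times the ideal law. Under both laws $z$ is independent of $e_\rt$, so the label
is exactly uniform.

Under the ideal law, condition on all of $\Xi$ except the entries $R_j(\omega)$
with $\omega\ne\omega_j^*$. This fixes $\sigma$. The values $y_j(\omega)$ at the
wrong guesses are then independent, and each is uniform on a translate of
$\mathbb G$. As $\mathbb G+\frac12=\mathbb G$ and $\psi(y+\frac12)=-\psi(y)$,
the corresponding signs are independent and fair. The planted signs are
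independent of them and of each other. By~(\ref{eq:planted}), their means are
within $2N/P$ of $\theta_{\sigma j}\in[-\frac12,\frac12]$. So the conditional
law of $\bh$ is at most $(1+4N/P)^t\,\cP_\sigma$. Altogether, the true law of
$\bh$ given $\sigma$ is at most
\[
(1+N^8/P)^{2t\nu}(1+4N/P)^t\,\cP_\sigma\le(1+1/t)\,\cP_\sigma ,
\]
because $N$ and $t$ are both $P^{o(1)}$.

\emph{Part (b).} If $y$ is uniform on $\T$, then $\psi(y)$ is uniform on
$[-\frac12,\frac12]$. So for fixed $\sigma$ the variables $\theta_{\sigma j}$
are independent over $j$, and each can be coupled to within $1/P$ of such a
uniform variable. In particular
$\mathbb P(|\theta_{\sigma j}|\ge\frac14)=\frac12+o(1)$. Two distinct labels
$\sigma,\sigma'$ differ in some reserved slot. For $j$ in the block of that
slot, $\theta_{\sigma j}$ and $\theta_{\sigma'j}$ use different entries of $E_j$
and are independent. Hence the variables
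$(\theta_{\sigma j}-\theta_{\sigma'j})^2\in[0,1]$ are independent over this
block and have mean $\frac16+o(1)$. By Hoeffding's inequality, each of the at
most $k^2+k\nu$ required inequalities fails with probability at most
$e^{-ct/\nu}$. Since $t/\nu\gg\log k$ by~(\ref{eq:t}), a union bound completes
the proof.\qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:key}

Let $u=\lceil300\log d\rceil$ and $f=\lceil t/(10\nu)\rceil$. Call a set of $u$
data points \emph{pure} if they all have the same true label.

\emph{Every pure set reveals the key.} For a pure set with label $\sigma$, call
a coordinate \emph{deviant} if its average over the set differs from the
corresponding entry of $\bth_\sigma$ by at least $1/8$. Condition on the true
labels and fix a pure set. If its points were drawn from $\cP_\sigma$, the
coordinates would be deviant independently, each with probability at most
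$2e^{-u/128}\le d^{-2}$. By Proposition~\ref{prop:mix}(a), the set therefore has
$f$ or more deviant coordinates with probability at most
$2^u\binom df d^{-2f}\le2^ud^{-f}$. There are at most $n^u$ pure sets, and
$u\log(2n)\le N^2\ll f$. So with probability $1-o(1)$, \emph{all} pure sets have
fewer than $f$ deviant coordinates. Assume that this event holds.

Given any set of $u$ points, we form a candidate key as follows. Mark the
coordinates whose average over the set is at least $1/8$ in absolute value. For
each reserved slot $x$, let every marked coordinate $(j,\omega)$ with $x(j)=x$
vote for the value $\omega_x$. Take the most popular value as the view at $x$,
and reconstruct a candidate from these $\nu$ views. If the set is pure, each
block has at least $t/(3\nu)-f>f$ marked planted coordinates and fewer than $f$
other marked coordinates. Every vote is then won by $\bw[x]$, and the candidate
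is $w$.

\emph{Finding a pure set.} Suppose that
$\err(\widehat\sigma,\sigma^*)\le1-\alpha$. Then some estimated cluster
$\widehat C$ and true cluster $C^*$ satisfy
\[
|\widehat C\cap C^*|\ge\max\Big\{\frac\alpha2|\widehat C|,\ \frac{\alpha n}{2k}\Big\},
\]
since otherwise the $k$ matched pairs would overlap in fewer than $\alpha n$
points in total. As $\alpha n/(2k)\ge\sqrt k/2\ge2u$, a uniformly random
$u$-subset of $\widehat C$ lies in $C^*$ with probability at least
$(\alpha/4)^u$. We draw $\lceil N(4/\alpha)^u\rceil$ random $u$-subsets from
each estimated cluster of size at least $u$, and form their candidates. With
probability at least $1-e^{-N}$, one of the candidates is $w$.

\emph{Recognizing the key.} Take $N^2$ fresh samples $(a,b)$. Output a candidate
$w'$ such that $\|w'\|_\infty\le N$ and every $b-aw'$ has its coefficients in
$[-N,N]$ modulo $q$. The true key passes this test. For $w'\ne w$, the constant
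coefficient of $a(w-w')$ is uniform on a nonzero subgroup of $\Z/q\Z$. Such a
subgroup contains $q/2$, so each sample rejects $w'$ with probability at least
$1/2$. Thus some wrong key passes with probability at most
$(2N+1)^N2^{-N^2}=o(1)$. Finally, $k\le d$ and
$(4/\alpha)^u=d^{O(\log(2/\alpha))}$, which gives the running time.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

For polynomials in $\bv$, write $F\preceq G$ if $G-F$ is a sum of squares. We
use the following result.

\begin{fact}[{\cite[Theorem 1.6]{DHPT}}]\label{fact}
There is a universal constant $C$ such that, for every even $m$ and every
centered random vector $\bg$ that is sub-Gaussian with parameter $\tau$,
$\E\langle\bv,\bg\rangle^m\preceq(C\tau\sqrt m)^m\|\bv\|_2^m$.
\end{fact}

Let $Y^*_{ij}=1$ if $\sigma_i^*=\sigma_j^*$ and $Y^*_{ij}=0$ otherwise, and let
$\|\cdot\|_1$ be the entrywise $\ell_1$ norm. With probability at least $0.99$
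all cluster sizes lie within $(1\pm\eta)n/k$, and we condition on such labels.

\emph{The optimal value.} The tensor
$\frac1n\sum_i(\bg_i^{\otimes m}-\E\bg_i^{\otimes m})$ has expected squared
Frobenius norm at most $(C\tau^2md)^m/n$. Since $n\ge100d^m$, its norm is at
most $(C\tau\sqrt m)^m$ with probability at least $0.99$. A form given by a
tensor of Frobenius norm $F$ is $\preceq F\|\bv\|_2^m$, as one sees by viewing
it as a quadratic form in $\bv^{\otimes m/2}$. With Fact~\ref{fact} this gives
$\sum_i\langle\bv,\bg_i\rangle^m\preceq n(C\tau\sqrt m)^m\|\bv\|_2^m$. For
$\alpha_i,\alpha_j\in[0,1]$, the binary form
$2^{m-1}(x^m+y^m)-(\alpha_ix-\alpha_jy)^m$ is nonnegative, hence a sum of
squares. So $\bY^*$, with its rows scaled down to the required sum, is feasible
with
\[
\rho=n^2(C\tau\sqrt m)^m .
\]
Let $\widehat\bY$ be any feasible solution with at most twice this value.

\emph{The error of the solution.} Let $\bv_{ab}$ be the unit vector along
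$\bmu_a-\bmu_b$. Call a point $i$ with label $a$ \emph{atypical} if
$|\langle\bg_i,\bv_{ab}\rangle|>\Delta/4$ for some $b\ne a$. By Markov's
inequality, with probability at least $0.99$ there are at most
$200nke^{-s^2/32}$ atypical points. Typical points $i,j$ with labels $a\ne b$
satisfy $\langle\bv_{ab},\bh_i-\bh_j\rangle\ge\Delta/2$. Evaluating the last
constraint of~(\ref{eq:sdp}) at each $\bv_{ab}$, we get
\[
\sum_{\sigma_i^*\ne\sigma_j^*}\widehat Y_{ij}
\le2k^2n^2\Big(\frac{2C\sqrt m}{s}\Big)^m+400n^2ke^{-s^2/32}
\le\frac{\eta n^2}k,
\]
if first $C_1$ and then the constant in the theorem are large enough. Since
$\widehat Y_{ij}\le1$, it follows that
\[
\|\widehat\bY-\bY^*\|_1
=2\sum_{\sigma_i^*\ne\sigma_j^*}\widehat Y_{ij}+\|\bY^*\|_1-\|\widehat\bY\|_1
\le\frac{4\eta n^2}k .
\]

\emph{Rounding.} Call a row of $\widehat\bY$ \emph{good} if it is within
$\ell_1$ distance $0.1n/k$ of the same row of $\bY^*$. At most
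$40\eta n=0.04n/k$ rows are not good. Join two rows if their distance is at most
$0.2n/k$, and keep the rows with at least $0.5n/k$ neighbors. The good rows of
one cluster form a clique and are kept. Each kept row has a good neighbor, so it
is within $0.3n/k$ of a row of $\bY^*$. Rows of $\bY^*$ from different clusters
are more than $1.9n/k$ apart. Hence the graph on the kept rows has exactly $k$
components, each containing the good rows of one cluster. Label by component,
and label the discarded rows arbitrarily. Only rows that are not good can be
misclassified.\qed

\section{Conclusion}\label{sec:conclusion}

Under circular Ring-LWE, the oracle's performance at polylogarithmic SNR is out
of reach of every polynomial-time algorithm for SGMM, and a semidefinite
program of quasi-polynomial size is essentially the fastest way to cluster. The
need for an SNR above every power of $\log k$ thus belongs to the problem, and
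is not a defect of a particular relaxation.

Several questions remain. We have not reached the SNR $k^{o(1)}$ suggested by
statistical query bounds. Our tree stops at depth about $\log N/\log\log N$
because each level multiplies the length of a guess by a polylogarithmic factor.
Our components are close to product measures or to spherical Gaussians, but are
not exactly of either form, and our clusters have equal weights rather than
exactly equal sizes. Finally, circular security is used in an essential way to
encrypt functions of the key, and it would be valuable to replace it by plain
LWE.

\appendix
\section{Proof of Corollary~\ref{cor:outliers}}\label{app}

We apply an entrywise transformation of the kind used in~\cite{MW,BB} to the
output of Algorithm~\ref{alg}. Let $\kappa=t^{-1/3}$. For each entry
$h\in\{\pm1\}$, independently draw $g\sim\mathcal N(0,1)$. Output $g$ with
probability $(1+h\tanh(\kappa g))/2$, and output $-g$ otherwise. As usual, real
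numbers are generated to the precision that the clustering algorithm reads.

If $h$ has mean $\theta\in[-\frac12,\frac12]$, the output has density
$1+\theta\tanh(\kappa y)$ with respect to $\mathcal N(0,1)$. For $\theta=0$ it
is exactly standard Gaussian. The density of $\mathcal N(\kappa\theta,1)$ with
respect to the same measure is $e^{\kappa\theta y-\kappa^2\theta^2/2}$. Both
densities are within $O(\kappa^2)$ of $1+\kappa\theta y$ in
$L^2(\mathcal N(0,1))$, and the first is at least $1/2$. So the $\chi^2$
divergence of the second law from the first is $O(\kappa^4)$. Only $t$ entries
of $\bth_\sigma$ can be nonzero. Hence the image of $\cP_\sigma$ is within total
variation distance $O(\sqrt t\,\kappa^2)=O(t^{-1/6})$ of
$\mathcal N(\kappa\bth_\sigma,\boldsymbol I)$. By
Proposition~\ref{prop:mix}(a), passing from $\cP_\sigma$ to the true component
adds at most $1/t$. By Proposition~\ref{prop:mix}(b), the centers
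$\kappa\bth_\sigma$ have squared distances at least $t^{1/3}/(12\nu)$.

By~(\ref{eq:t}), $\Phi_c(k)\le t^{1/7}$ for small $c$, so the transformed points
form a mixture of the kind in the corollary. Their labels are those of the
original points. A clustering of the transformed points can therefore be given
to Proposition~\ref{prop:key} together with the original points, and the proof
of Corollary~\ref{cor:hard} applies unchanged.\qed

\end{document}
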